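\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{ithm}{Theorem}
\renewcommand{\theithm}{\Alph{ithm}}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lattice Hardness of Beating Singular Value Shrinkage\\
Under Random Data Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each entry of an $n$-by-$n$ matrix of rank $r$, with entries of
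order one up to logarithms, is kept with probability $\kappa$ and is otherwise
replaced by a Gaussian of the same scale. The kept entries carry only
inverse-polynomial noise. Up to logarithmic factors, exhaustive search recovers
the matrix once $\kappa\gg r/n$, whereas singular value thresholding recovers it
once $\kappa\gg\sqrt{r/n}$. We prove that the second cutoff is a computational
barrier. If standard worst-case lattice problems are hard for quantum circuits
and $r\geq n^{\varepsilon}$, then no polynomial-time estimator recovers all such
matrices at $\kappa\leq n^{-\varepsilon}\sqrt{r/n}$. Matching bounds hold with
missing entries and with wider or heavier-tailed corruptions. Under the same
assumption we obtain an exact constant. For Gaussian signals of rank between
$n^{\varepsilon}$ and $n^{1-\varepsilon}$ we construct additive outliers, with
density $1+o(1)$ times a Gaussian density, under which exhaustive search has
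vanishing error, yet no polynomial-time estimator has asymptotically smaller
mean square error than the optimal singular value shrinker.
\end{abstract}

\section{Introduction}

Let $X$ be an unknown $m$-by-$n$ matrix of rank $r$, with $m/n\to\beta\in(0,1]$.
Barash and Gavish \cite{BG} described noise, missing values, outliers and corrupt
entries by the single model
\begin{equation}\label{eq:model}
  Y=A\odot X+B,
\end{equation}
where $\odot$ is the entrywise product and the pairs $(A_{ij},B_{ij})$ are i.i.d.
For fixed rank they found the best estimator that acts on the singular values of
$Y$. Let $t$ be a singular value of $\E Y$ divided by
$\sqrt{n\operatorname{Var}B_{ij}}$. Their shrinker estimates the corresponding
component of $X$ with relative mean square error
\begin{equation}\label{eq:Rstar}
  R^*(t)=1-\frac{(t^4-\beta)_+^2}{(t^4+\beta t^2)(t^4+t^2)} .
\end{equation}
Below the cutoff $t=\beta^{1/4}$, every shrinker fails.

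Is this a limitation of the singular value decomposition (SVD), or of the
problem? Suppose that a small fraction $\kappa$ of the entries is clean and the
others are replaced by random numbers of the same size. If the singular values of
$X$ are equal then $t^2\approx\kappa^2m/r$, so the cutoff lies at
$\kappa\asymp\sqrt{r/n}$. But the clean entries outnumber the degrees of freedom
of $X$ as soon as $\kappa\gg r/n$. If their positions were known, a convex
program would recover an incoherent $X$ from that many entries, up to a
logarithm \cite{Hariri}. The SVD makes no use of the fact that the clean entries
are very accurate, and one may hope that another fast method does.

We show that, for growing rank and under a standard cryptographic assumption, no
fast method gains a polynomial factor from this accuracy.

\subsection{Overview of main results}

Our assumption is that the approximate shortest vector problem in lattices, with
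any polynomial approximation factor, is hard in the worst case for quantum
circuits. We call this \emph{lattice hardness}. It is the usual foundation for
the learning with errors problem (LWE). Below, $\varepsilon>0$ is any constant.

Scale $X$ to have entries of order one. Each entry is observed with probability
$p$. An observed entry is clean with probability $\kappa$, in which case it
carries Gaussian noise of size $\sigma$, with $n^{-O(1)}\leq\sigma\leq1$.
Otherwise it is replaced by a random number of scale
$\tau\geq\sqrt{1+\sigma^2}$, whose law may be Gaussian, Laplace or Cauchy, for
example. Define
\begin{equation}\label{eq:S}
  S(\sigma)=\frac{m}{r}\cdot\frac{p\,\kappa^2}{\kappa+\sigma/\tau}\,.
\end{equation}

\begin{ithm}[Informal; see Theorem \ref{thm:comp}]\label{ithm:comp}
Deleting the large entries of $Y$ and thresholding its singular values recovers
every rank-$r$ matrix with entries at most $\log n$, with vanishing mean square
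error, when $S(1)\gg\log^4n$. Under lattice hardness, if $r\geq n^\varepsilon$
and $S(1)\leq n^{-\varepsilon}$, there is a distribution of such matrices on
which no polynomial-time estimator asymptotically beats the zero estimator.
\end{ithm}

The computational cutoff is thus governed by $S(1)$, however small $\sigma$ is.
A standard likelihood argument shows that unbounded computation does profit from
small $\sigma$.

\begin{ithm}[Informal; see Theorem \ref{thm:stat}]
Exhaustive search recovers all of the same matrices when $S(\sigma)\gg\log^3n$.
\end{ithm}

Theorem \ref{ithm:comp} locates the barrier up to a factor $n^\varepsilon$. For a
suitable law of additive outliers we locate it exactly, together with the whole
error curve above it.

\begin{ithm}[Informal; see Theorem \ref{thm:sharp}]\label{ithm:sharp}
Assume lattice hardness. Let $X$ have Gaussian factors and rank
$n^\varepsilon\leq r\leq n^{1-\varepsilon}$, and fix $t>0$. There is a
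contamination by small noise and additive outliers, with signal level $t$ and
clean fraction at least $n^{-\varepsilon}\sqrt{r/n}$, whose outlier density is
uniformly $1+o(1)$ times a Gaussian density, and for which the following holds.
Exhaustive search has relative error tending to $0$. The least relative error of
a polynomial-time estimator is asymptotically $R^*(t)$, and the optimal shrinker
attains it.
\end{ithm}

Here are two examples, both with $\sigma=1/n$ and $\tau$ of order one. Factors
$n^{\varepsilon}$ are omitted.
\begin{enumerate}
\item \textbf{Corrupt-at-random.} Let $p=1$ and $r=\sqrt n$. A clean fraction
  $n^{-1/2}$ determines $X$. Efficient recovery needs a clean fraction
  $n^{-1/4}$, which is where the SVD starts to work.
\item \textbf{Missing and corrupt entries.} Exhaustive search succeeds with
  $nr/\kappa$ observed entries. For efficient recovery, $nr/\kappa^2$ observed
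  entries are necessary and sufficient.
\end{enumerate}

The lower bounds rest on one observation. Lattice hardness implies that a
Gaussian linear measurement $x$, known only modulo a small period, looks random.
Choose the period at random and output a random point of the residue class of
$x$. The point $x$ lies in the class whatever the period is, while the other
points move with the period and average to an almost flat density. The output is
therefore $x$ with a small probability, and otherwise almost independent of $x$.
This is random corruption.

\subsection{Related Work}

\textbf{Shrinkage.} The optimal shrinker for white noise is derived in
\cite{GD}, using the limits in \cite{BGN}, and is carried over to
\eqref{eq:model} in \cite{BG}. See \cite{Shmalo} for spikes of growing rank. For
a fixed non-Gaussian noise density, an entrywise transformation improves on
shrinkage by an amount set by the Fisher information \cite{MRY}. The noise in
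Theorem \ref{ithm:sharp} varies with $n$, and its fine structure turns out to be
of no use to efficient methods. For rank proportional to $n$, a hard phase in
robust principal component analysis (PCA) was predicted by statistical physics
\cite{KKMSZ}, and particular iterative estimators are studied in \cite{He,YD}.
These works do not bound all efficient algorithms.

\textbf{Robust PCA.} Convex programs correct a constant fraction of randomly
placed errors \cite{CLMW}. With symmetric errors they tolerate a clean fraction
as small as $\sqrt{r/n}$, up to logarithms \cite{CJSC,dOrsi}. For the worst pair
of signal and noise law this order is needed even without a bound on running time
\cite{dOrsi}. That bound does not apply to continuous corruptions, as Theorem
\ref{thm:stat} shows. Earlier hardness results concern adversarial sampling
patterns or outliers \cite{HMRW,HM}, or use planted cliques to explain the joint
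incoherence condition \cite{Chen}. We know of no earlier reduction that gives the
$\sqrt{r/n}$ barrier for i.i.d.\ Gaussian corruption, or that derives the exact
error of efficient matrix denoising from a worst-case assumption.

\textbf{Lattices and statistics.} The closest work is that of Diakonikolas, Gao,
Kane, Lafferty and Pensia \cite{DGKLP}. For noiseless linear regression with a
clean fraction $\kappa$, they use discrete Gaussian noise to prove a statistical
query lower bound with quadratic dependence on $1/\kappa$. We start from the
continuous LWE problem of Bruna, Regev, Song and Tang \cite{BRST}; see also
\cite{GVV}. Mixtures of discrete Gaussians with varying spacing were used for
halfspaces with Massart noise in \cite{NT,DKMR}. The proof of Theorem
\ref{thm:sharp} borrows randomized rounding from \cite{Peikert}, and the device
of moving noise from the measurements to the secret from \cite{BD}.

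\section{Contamination Model}

Throughout, $L=\log n$, and $\phi_\tau$ is the $N(0,\tau^2)$ density. Fix
constants $C_0\geq1$ and $\alpha\in(0,1/2]$. The parameters $p,\kappa\in(0,1]$,
$\sigma$ and $\tau$ may depend on $n$, subject to
\[
  n^{-C_0}\leq\sigma\leq1,\qquad \sqrt{1+\sigma^2}\leq\tau\leq n^{C_0}.
\]
Let $W$ have a symmetric density $q$, which can be evaluated and sampled in
polynomial time, with
\begin{equation}\label{eq:q}
  \alpha\,\phi_\tau\leq q\leq 1/(\alpha\tau).
\end{equation}
Let $Z\sim N(0,1)$, $M\sim\mathrm{Bernoulli}(\kappa)$ and
$O\sim\mathrm{Bernoulli}(p)$, with $W,Z,M,O$ independent. We study the two
instances of \eqref{eq:model} in Table \ref{tab:modes}. A missing entry is
recorded as $0$, which almost surely identifies it as missing. Estimators may
know $r$ and all the contamination parameters.

\begin{table}[h]
\centering
\caption{The two contamination modes. In the outlier mode we set $p=1$.}
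\label{tab:modes}
\smallskip
\begin{tabular}{|l|c|c|}\hline
mode & $A$ & $B$\\ \hline
corruption (with noise and missing entries) & $OM$ & $O\,(M\sigma Z+(1-M)W)$\\ \hline
outlier (with noise) & $1$ & $\sigma Z+(1-M)W$\\ \hline
\end{tabular}
\end{table}

\section{Signal Model and Computational Model}

Let $1\leq r\leq m\leq n$ and $m/n\to\beta\in(0,1]$. We write $|\cdot|$ for the
Euclidean norm, $\norm{\cdot}$ for the operator norm, and $\negl$ for a
\emph{negligible} quantity, one that is $O(n^{-C})$ for every $C$. Constants
$c,C>0$ do not depend on $n$ and may change from line to line.

\begin{defn}[Signals]
Let $\Xc_r$ be the set of $m$-by-$n$ matrices of rank at most $r$ with entries in
$[-L,L]$. For $d\leq r$ define a random matrix $X\sim\Gc(r,d)$ as follows. Split
the columns into $\lfloor r/d\rfloor$ groups whose sizes differ by at most one,
and let $a(j)$ be the group of column $j$. Set
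\[
  X_{ij}=\ip{u_{i,a(j)}}{v_j},\qquad
  u_{i,a}\sim N(0,I_d/d),\quad v_j\sim N(0,I_d),
\]
with all these vectors independent.
\end{defn}

Thus $\operatorname{rank}X\leq r$ and $\E X_{ij}^2=1$. The case $d=r$ is the usual
product of two Gaussian factors, whose singular vectors are Haar distributed. For
smaller $d$ the columns lie in a union of random $d$-dimensional subspaces. These
are benign signals. If $L^4\leq d\leq r=o(n)$, Gaussian concentration shows that
with high probability their condition number and their subspace incoherence
parameter are both $1+o(1)$.

The risk of an estimator is
\[
  R(\hat X\,|\,X)=\frac1{mn}\,\E\|\hat X(Y)-X\|_F^2 .
\]
Its average over $X\sim\Gc(r,d)$ is written $R(\hat X\,|\,\Gc(r,d))$, and equals
$1$ for the zero estimator. For $d\geq L^4$ the quantity
$\E[X_{ij}^2\one\{|X_{ij}|>L\}]$ is negligible. So $X\in\Xc_r$ except with
negligible probability, and in lower bounds we may assume that the entries of
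$\hat X$ have been clipped to $[-L,L]$.

An algorithm is \emph{efficient} if it is a randomized circuit of size polynomial
in $n$. This includes all polynomial-time algorithms. As in \cite{BRST}, we
describe computations with real numbers and suppress the negligible error of
carrying polynomially many bits.

\begin{defn}[Hardness assumption]
Let $L^4\leq k=k(n)\leq n$. Assumption $\mathbf H(k)$ says the following for
every constant $C>0$. Let $w$ be uniform on the unit sphere of $\R^k$. An
efficient algorithm has only negligible advantage in distinguishing independent
samples
\begin{equation}\label{eq:clwe}
  \bigl(g,\ \sqrt k\,\ip wg+n^{-C}e \bmod 1\bigr),\qquad
  g\sim N(0,I_k),\ e\sim N(0,1),
\end{equation}
from samples whose second coordinate is uniform and independent of $g$.
\end{defn}

This is the continuous LWE problem. Bruna et al.\ \cite{BRST} give a
polynomial-time quantum reduction to it from the worst-case lattice problems
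GapSVP and SIVP in dimension $k$, with approximation factor $\tilde O(k/b)$,
whenever its frequency $\gamma$ is at least $2\sqrt k$, its noise level $b$ is in
$(0,1)$, and $\gamma/b$ is polynomial in $k$. In their normalization,
\eqref{eq:clwe} has $\gamma=\sqrt{2\pi k}$ and $b=\sqrt{2\pi}\,n^{-C}$.

By \emph{lattice hardness} we mean that no polynomial-size quantum circuits solve
GapSVP within a polynomial factor in infinitely many dimensions. It therefore
implies $\mathbf H(\lfloor n^{\varepsilon}\rfloor)$ for every fixed
$\varepsilon\in(0,1)$. A classical reduction from LWE to continuous LWE is given
in \cite{GVV}.

\section{Main Results}

\begin{thm}[The computational cutoff]\label{thm:comp}
Consider the corruption mode.
\begin{enumerate}
\item[(a)] Set to zero the entries of $Y$ outside $[-2L,2L]$. Then set to zero
  the singular values below $\lambda=C_1L^2\sqrt{np(\kappa+1/\tau)}$, where $C_1$
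  is a large constant. Divide by $p\kappa$ and clip the entries to $[-L,L]$. This
  efficient estimator satisfies
  \[
    \sup_{X\in\Xc_r}R(\hat X\,|\,X)\leq CL^4/S(1).
  \]
\item[(b)] Assume $\mathbf H(k)$, $k\leq d\leq r$ and $S(1)\leq 1/(dk^6)$. Then
  every efficient estimator satisfies
  \[
    R(\hat X\,|\,\Gc(r,d))\geq1-o(1).
  \]
  In particular, if $r\geq k$ and $S(1)\leq k^{-7}$, every efficient estimator
  has $\sup_{X\in\Xc_r}R(\hat X\,|\,X)\geq1-o(1)$.
\end{enumerate}
\end{thm}

\begin{thm}[Exhaustive search]\label{thm:stat}
In the corruption mode, and in the outlier mode when $\sigma/\tau=o(\kappa)$,
there is an estimator with
$\sup_{X\in\Xc_r}R(\hat X\,|\,X)\leq CL^3/S(\sigma)$.
\end{thm}

Write $Y/(\tau\sqrt n)=\sum_iy_i\mathbf u_i\mathbf v_i^\top$ for the SVD, with
$y_1\geq y_2\geq\cdots$. The optimal shrinker of \cite{GD,BG}, applied to the
leading $r$ components, is
\[
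  \hat X^*=\tau\sqrt n\sum_{i=1}^r\eta^*(y_i)\,\mathbf u_i\mathbf v_i^\top,
  \qquad
  \eta^*(y)=\frac{\sqrt{(y^2-\beta-1)^2-4\beta}}{y}
  \quad\text{for }y\geq1+\sqrt\beta,
\]
and $\eta^*(y)=0$ for smaller $y$.

\begin{thm}[Exact optimality of shrinkage]\label{thm:sharp}
Fix $t>0$. Let $L^4\leq k\leq r\leq n/k^{10}$ and
\[
  \tau=t^{-1}\sqrt{m/r},\qquad \kappa=1/(k^4\tau),\qquad
  n^{-C_0}\leq\sigma\leq k^{-5}.
\]
There is a symmetric density $q$ with $\sup|q/\phi_\tau-1|=O(1/k)$ such that, in
the outlier mode:
\begin{enumerate}
\item[(a)] some estimator has $R(\hat X\,|\,\Gc(r,r))\to0$;
\item[(b)] $R(\hat X^*\,|\,\Gc(r,r))\to R^*(t)$;
\item[(c)] under $\mathbf H(k)$, every efficient estimator has
  $R(\hat X\,|\,\Gc(r,r))\geq R^*(t)-o(1)$.
\end{enumerate}
\end{thm}

Taking $k=\lfloor n^{\varepsilon/10}\rfloor$ gives the informal statements. If
one is willing to assume $\mathbf H(k)$ with $k$ a power of $\log n$, then the
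required rank and all the losses are polylogarithmic.

Theorem \ref{thm:comp}(b) also covers noiseless data of finite precision. Suppose
that clean entries are exact, corrupt entries are $N(0,1)$, and all entries are
rounded to multiples of $n^{-C}$. Compare this with the rounded corruption mode
with $\sigma=n^{-C-4}$, $\tau^2=1+\sigma^2$ and $q=\phi_\tau$. Since $X_{ij}$ has
a bounded unimodal density, the two versions of an entry can be coupled to agree
with probability $1-O(n^{-4})$. Hence the lower bound transfers.

\section{Proofs}

We state four lemmas, deduce the theorems, and then prove the lemmas. We use the
Hellinger distance $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation is at
most $h$, and $h^2$ is subadditive over product measures.

The first lemma lets us choose the period in \eqref{eq:clwe} separately for each
sample. Given a secret $u\in\R^d$ and a noise level $\sigma_0$, the \emph{real
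oracle} answers a query $\omega\in[k^2,n^3]$ with a fresh $v\sim N(0,I_d)$ and
the residue
\[
  \ip uv+\sigma_0e \bmod 1/\omega,\qquad e\sim N(0,1)\text{ fresh}.
\]
The \emph{null oracle} answers with $v$ and an independent uniform residue.

\begin{lemma}\label{lem:oracle}
Assume $\mathbf H(k)$. Let $k\leq d\leq n$, $n^{-C}\leq\sigma_0\leq1$ and
$u\sim N(0,\vartheta^2I_d/d)$, for constants $C>0$ and $\vartheta\in(0,1]$. An
efficient algorithm has only negligible advantage in distinguishing the two
oracles.
\end{lemma}

The second lemma computes the average of a comb with random period. Put
$J=\lceil L^2\rceil$. Let $\psi$ be the density of
$\omega=k^2(1+U_1+\dots+U_J)$, where the $U_i$ are independent and uniform on
$[0,1]$. Put $s=\E[1/\omega]$, so that $s\geq1/((J+1)k^2)$.

\begin{lemma}\label{lem:comb}
There is an even function $f\geq0$ such that, for every measurable $F\geq0$,
\[
  \E_{\omega\sim\psi}\Bigl[\frac1\omega\sum_{\ell\in\Z}F(\ell/\omega)\Bigr]
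  =sF(0)+\int F(w)f(w)\,dw,
\]
and $|f(w)-1|\leq J\,\one\{|w|\leq k^{-2}\}+2^{-J}$.
\end{lemma}

The third lemma turns a residue into a randomly corrupted entry.

\begin{lemma}\label{lem:corrupt}
Let $z$ have the law of $X_{ij}+\sigma Z$ under $\Gc(r,d)$, with $d\geq L^4$.
There is an efficient procedure that receives only an independent
$\omega\sim\psi$ and $z\bmod1/\omega$, and whose output has a conditional law
$Q_z$ given $z$ that satisfies
\[
  \E\,h^2\bigl(Q_z,\ \kappa\delta_z+(1-\kappa)\phi_\tau\bigr)
  \leq Ck^2L^9\,\frac{\kappa^2}{\kappa+1/\tau}+\negl .
\]
\end{lemma}

The last lemma extends the classical limits to rank $o(n)$. Its proof is the
usual resolvent argument \cite{BGN}, and we include it for completeness.

\begin{lemma}\label{lem:gauss}
Let $X\sim\Gc(r,r)$ with $r=o(n)$, and let $\sqrt{m/r}/\tau\to t>0$. Let $Y=X+B$,
where $B$ is independent of $X$ and has i.i.d.\ centered entries.
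\begin{enumerate}
\item[(i)] If $B_{ij}/\tau$ is uniformly sub-Gaussian and converges in law to
  $N(0,1)$, then $\hat X^*$ has average risk $R^*(t)+o(1)$.
\item[(ii)] If $B_{ij}\sim N(0,\tau^2)$, then every estimator has average risk at
  least $R^*(t)-o(1)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:comp}(a).}
The risk is at most $4L^2$, so we may assume $S(1)\geq1$. Then $np\kappa\geq1$.
Let $\tilde Y$ be $Y$ with its large entries deleted. Since $q$ is symmetric and
$\sigma\leq1$, we have $\E\tilde Y_{ij}=p\kappa(X_{ij}+\negl)$. By \eqref{eq:q},
$\E\tilde Y_{ij}^2\leq CL^3p(\kappa+1/\tau)$. The entries are independent and
bounded by $2L$. By the matrix Bernstein inequality \cite{Tropp}, with
probability at least $1-n^{-5}$,
\[
  \|\tilde Y-p\kappa X\|\leq CL^2\bigl(\sqrt{np(\kappa+1/\tau)}+1\bigr)
  \leq\lambda/2 .
\]
On this event the thresholded matrix has rank at most $r$, and is within
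$3\lambda/2$ of $p\kappa X$ in operator norm. Therefore
\[
  \|\hat X-X\|_F^2\leq\frac{2r(3\lambda/2)^2}{(p\kappa)^2}
  \leq \frac{CL^4mn}{S(1)} .
\]
The complementary event adds at most $4L^2n^{-5}$ to the risk, which is absorbed
because $S(1)\leq m$. \qed

\paragraph{Proof of Theorem \ref{thm:comp}(b).}
\emph{Reduction to Gaussian corruption.} By \eqref{eq:q} we can write
$q=\alpha\phi_\tau+(1-\alpha)q_1$, where the density $q_1$ can be sampled by
rejection. Put $\alpha_1=\kappa+\alpha(1-\kappa)\in[\alpha,1]$. Start from the
corruption mode with density $\phi_\tau$ and clean fraction $\kappa/\alpha_1$.
Replace each observed entry, with probability $1-\alpha_1$, by a sample of $q_1$.
The result is the mode with density $q$ and clean fraction $\kappa$. So it
suffices to treat $q=\phi_\tau$ under the hypothesis $S(1)\leq C/(dk^6)$.

\emph{A testable statistic.} Let $\hat X$ be efficient, with entries in $[-L,L]$.
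Choose $(i,j)$ to maximize $\E[\hat X_{ij}X_{ij}]$. The risk is at least
$1-2\E[\hat X_{ij}X_{ij}]$, so it is enough to show that this expectation is at
most $o(1)$. Write $u_{i,a(j)}=u_1+u_2$, with $u_1,u_2$ independent
$N(0,I_d/(2d))$. Let
\[
  T=L^{-2}\,\hat X_{ij}\,[\ip{u_1}{v_j}]_L\in[-1,1],
\]
where $[\cdot]_L$ denotes clipping to $[-L,L]$. The data depend on $u_1,u_2$ only
through their sum. By symmetry,
\begin{equation}\label{eq:T}
  \E[\hat X_{ij}X_{ij}]=2L^2\,\E T+\negl .
\end{equation}

\emph{The distinguisher.} Take the oracles with secret $u_2$ and noise level
$\sigma$. Draw $u_1$. For each column $l$ in group $a(j)$, query a fresh
$\omega_l\sim\psi$ and let $v_l$ be the vector returned. Add $\ip{u_1}{v_l}$ to
the residue, apply Lemma \ref{lem:corrupt}, and erase the output with probability
$1-p$. Call the result $Y_{il}$. The other entries of $Y$ do not involve
$u_{i,a(j)}$, so they can be generated from the true model using these $v_l$.
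Compute $T$ and accept with probability $(1+T)/2$.

With the null oracle, the shifted residues are uniform and independent of $u_1$
and of the $v_l$. Then $u_1$ is independent of $(Y,v_j)$, and $T$ has mean zero.

With the real oracle, the shifted residue in column $l$ is $z_l\bmod1/\omega_l$,
where $z_l=X_{il}+\sigma e_l$. Condition on $u_1$, all the signal vectors and all
the $z_l$. The simulated entries are then independent with laws $Q_{z_l}$ before
erasure. In the true model they are independent with laws
$\kappa\delta_{z_l}+(1-\kappa)\phi_\tau$. Erasure multiplies $h^2$ by $p$, and
the group has at most $4nd/r$ columns. Hence the total variation distance
$\Delta$ between the simulated and true laws of $(Y,u_1,v_j)$ satisfies
\[
  \Delta^2\leq C\,\frac{nd}{r}\,p\,k^2L^9\frac{\kappa^2}{\kappa+1/\tau}+\negl
  \leq CS(1)\,dk^2L^9+\negl\leq CL^9k^{-4}.
\]
By Lemma \ref{lem:oracle}, $|\E T|\leq2\Delta+\negl$ in the true model. Since
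$k\geq L^4$, we have $L^2\Delta\to0$, and \eqref{eq:T} proves the claim. The
statement about $\Xc_r$ is the case $d=k$. \qed

\paragraph{Proof of Theorem \ref{thm:stat}.}
Let $P_x$ be the law of an entry of $Y$ when the signal entry is $x$. For $x<x'$
put $\delta=\min\{1,(x'-x)/\sigma\}$. Consider the event $E$ that the entry is
observed and lies in $[x-2\sigma,x-\sigma]$. Clean entries contribute at least
$cp\kappa\delta$ to $P_x(E)-P_{x'}(E)$. The other entries contribute nothing in
the corruption mode. In the outlier mode they contribute at most
$C\delta\sigma/\tau=o(\kappa\delta)$ in absolute value. Also
$P_x(E)+P_{x'}(E)\leq Cp(\kappa+\sigma/\tau)$. Thus for $x,x'\in[-L,L]$,
\begin{equation}\label{eq:hell}
  h^2(P_x,P_{x'})\geq\frac{(P_x(E)-P_{x'}(E))^2}{2(P_x(E)+P_{x'}(E))}
  \geq c\,\frac{rS(\sigma)}{m}\,\delta^2
  \geq c\,\frac{rS(\sigma)}{m}\cdot\frac{(x-x')^2}{4L^2}.
\end{equation}

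Matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of
size $(9/\epsilon)^{(m+n+1)r}$ \cite[Lemma 3.1]{CP}. Hence $\Xc_r$ contains a
$\sigma n^{-5}$-net in Frobenius norm of size at most $e^{CnrL}$. Let $\hat X$
maximize the likelihood over this net, and let $X^0$ be a net point nearest to
$X$. The data are a randomized function of $(X_{ij}+\sigma Z_{ij})$, so replacing
$X$ by $X^0$ changes their law by at most $n^{-5}$ in total variation.

Under $X^0$, apply Markov's inequality to the square root of the likelihood
ratio. A net point $X^1$ is at least as likely as $X^0$ with probability at most
$\exp(-\frac12\sum_{ij}h^2(P_{X^0_{ij}},P_{X^1_{ij}}))$. By a union bound and
\eqref{eq:hell}, with probability at least $1-2n^{-5}$,
\[
  \|\hat X-X^0\|_F^2\leq CL^3mn/S(\sigma).
\]
The result follows, since entries are bounded by $L$ and $S(\sigma)\leq m$. \qed

\paragraph{Proof of Theorem \ref{thm:sharp}.}
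Define $\theta$ by $\theta s\phi_\tau(0)=\kappa$. Then $\theta\leq CJ/k^2$, and
Lemma \ref{lem:comb} gives $\theta|f-1|\leq C/k$. Let $q$ be the probability
density proportional to $\phi_\tau\cdot(1+\theta(f-1))$. It is symmetric, and
$\sup|q/\phi_\tau-1|=O(1/k)$.

We have $\sigma/\tau\leq\kappa/k$ and $S(\sigma)\geq m\kappa/(2r)\geq ck$. So
Theorem \ref{thm:stat} gives (a). Since $\tau\to\infty$ and $\kappa\to0$, Lemma
\ref{lem:gauss}(i) gives (b).

For (c), put $\sigma_0=\sigma n^{-5}$. The \emph{Gaussian model} is the one in
which $Y-X$ has i.i.d.\ $N(0,\tau^2+\sigma^2-\sigma_0^2)$ entries. By Lemma
\ref{lem:gauss}(ii), it suffices to show that an efficient $\hat X$ with entries
in $[-L,L]$ has the same risk, up to $o(1)$, in the outlier mode and in the
Gaussian model. We will use that, by Poisson summation,
\begin{equation}\label{eq:poisson}
  \frac1\omega\sum_{\ell\in\Z}\phi_\rho(x+\ell/\omega)=1+\negl
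  \qquad\text{uniformly in }x\in\R,\ \rho\geq1,\ \omega\geq k^2 .
\end{equation}

\emph{Splitting a row.} A row of $X$ is $Vu$, where $V$ has rows $v_j$ and
$u\sim N(0,I_r/r)$. Let $\xi,\xi'$ be independent copies of $u$. Put
$\gamma^2=\beta/(8t^2)$ and
\[
  \tilde u=u+\gamma\xi,\qquad u'=u+\xi' .
\]
The vector $\tilde u$ will be used to generate the row, and $u'$ to measure the
risk. By Gaussian regression, $u=\mu+u_2$, where $\mu$ is a linear function of
$(\tilde u,u')$, and $u_2\sim N(0,\vartheta^2I_r/r)$ is independent of
$(\tilde u,u')$. Here $\vartheta^{-2}=2+\gamma^{-2}$ is a constant.

\emph{Simulating a row.} Given an oracle with secret $u_2$ and noise level
$\sigma_0$, do the following.
\begin{enumerate}
\item Draw $(\tilde u,u')$. For each $j\leq n$, query a fresh
  $\omega_j\sim\psi$, let $v_j$ be the vector returned, and add $\ip\mu{v_j}$ to
  the residue.
\item Draw
  $\bar y\sim N\bigl(V\tilde u,\ (\tau^2-1)I_n-\gamma^2VV^\top/r\bigr)$. For
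  large $n$ this covariance is positive definite whenever
  $\norm V\leq2\sqrt n$. That event fails with negligible probability, and then
  we abort.
\item Treat each $j$ independently. With probability $1-\theta$, add $N(0,1)$
  noise to $\bar y_j$. With probability $\theta$, replace $\bar y_j$ by a point
  $y$ of the $j$th residue class, chosen with probability proportional to
  $\phi_1(y-\bar y_j)$.
\item Add independent $N(0,\sigma^2-\sigma_0^2)$ noise to each coordinate.
\end{enumerate}
For either oracle define $u=\mu+u_2$; the null oracle simply does not use $u_2$.
Condition on $u$, $u'$ and all the queries, answers and noise variables of the
oracle. The vector $\xi$ is independent of these. Integrating it out gives
\[
  \bar y\sim N\bigl(Vu,(\tau^2-1)I_n\bigr).
\]
By \eqref{eq:poisson}, the rounding in step 3 picks $y$ with probability
$(1+\negl)\,\phi_1(y-\bar y_j)/\omega_j$.

With the null oracle the residue class is uniform. Rounding then amounts to
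adding $N(0,1)$ noise, up to negligible total variation. So the row follows the
Gaussian model, jointly with $(V,u')$, up to a negligible error.

With the real oracle the $j$th class is $z_j+\Z/\omega_j$, where
$z_j=\ip u{v_j}+\sigma_0e_j$. Changing the mean of $\bar y$ from $Vu$ to $z$
costs at most $\sigma_0\E|e|\leq n^{-4}$ in total variation. After this change,
rounding produces $z_j+\ell/\omega_j$ with probability
$(1+\negl)\,\phi_\tau(\ell/\omega_j)/\omega_j$. Now average over $\omega_j$ using
Lemma \ref{lem:comb}. Up to a negligible error, the outputs of step 3 differ from
the $z_j$ by independent variables with law
\[
  \theta s\phi_\tau(0)\,\delta_0+\phi_\tau\cdot(1+\theta(f-1)).
\]
This measure has mass $1+\negl$ by \eqref{eq:poisson}, so it is negligibly close
to $\kappa\delta_0+(1-\kappa)q$. After step 4 the row follows the outlier mode,
jointly with $(V,u')$, up to total variation $2n^{-4}$.

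\emph{Comparing the risks.} Draw a vector $u'_i$ as above for every row $i$, and
let $X'_{ij}=[\ip{u'_i}{v_j}]_L$. Consider
\[
  T=\frac{\|\hat X\|_F^2-2\ip{\hat X}{X'}}{mn}\in[-3L^2,3L^2].
\]
In both models the vectors $u'_i-u_i$ are centered and independent of $(Y,V)$. So
in both models the risk equals $1+\E T+\negl$.

Let $T_i$ be the mean of $T$ when the first $i$ rows follow the Gaussian model
and the others follow the outlier mode. Simulate row $i$ from the oracle as
above. Given $V$, generate the earlier rows from the Gaussian model and the later
rows from the outlier mode, each with its own $u'$. Then $T$ can be computed
efficiently. By Lemma \ref{lem:oracle}, applied to the worst index $i$,
\[
  \max_i|T_i-T_{i-1}|\leq CL^2n^{-4}+\negl .
\]
Summing over $i\leq m$ gives $T_m-T_0\to0$. This proves (c). \qed

\medskip
It remains to prove the lemmas.

\paragraph{Proof of Lemma \ref{lem:oracle}.}
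We simulate the oracles from samples $(g,\zeta)$ of the form \eqref{eq:clwe} or
of its null version. Draw once a number $a$ with the law of $|u|$, and a Haar
orthogonal matrix $\Omega$ of size $d$. Except with negligible probability,
$\vartheta/2\leq a\leq2$. Given a query $\omega$, put
\[
  \ell=\lceil\omega a/\sqrt k\,\rceil,\qquad \rho=\omega a/(\ell\sqrt k).
\]
For large $n$ we have $\ell\geq k$, so $1-1/k\leq\rho\leq1$.

Take fresh samples, accepting each with probability
$\exp(-(\rho^{-2}-1)|g|^2/2)$, until one is accepted. The acceptance probability
is $\rho^k\geq1/4$, so $n$ attempts suffice except with negligible probability.
The accepted $g$ is $N(0,\rho^2I_k)$, independently of $w$ and $e$. Put
$v^0=g/\rho$. Since $\ell$ is an integer, under \eqref{eq:clwe} we have
\[
  \frac{\ell\zeta}{\omega}\equiv a\ip w{v^0}+\frac{a\,n^{-C}}{\rho\sqrt k}\,e
  \pmod{1/\omega}.
\]
The noise level here is at most $\sigma_0$, and we raise it to $\sigma_0$ by
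adding independent Gaussian noise. Append $d-k$ fresh standard Gaussians to $v^0$
and apply $\Omega$ to obtain $v$. This is the real oracle with secret
$u=a\,\Omega(w,0)\sim N(0,\vartheta^2I_d/d)$. If instead $\zeta$ is uniform and
independent of $g$, then so is $\ell\zeta\bmod1$, and we obtain the null oracle.
\qed

\paragraph{Proof of Lemma \ref{lem:comb}.}
The term $\ell=0$ gives $sF(0)$. In the other terms, substitute $w=\ell/\omega$.
This gives the identity, with
\[
  f(w)=\frac1{|w|}\sum_{\ell\geq1}\psi(\ell/|w|),\qquad f(0)=0.
\]
The sum has at most $(J+1)k^2|w|$ nonzero terms, and $\psi\leq k^{-2}$. Hence
$0\leq f\leq J+1$. By Poisson summation,
$f(w)=\sum_{\ell\in\Z}\hat\psi(\ell|w|)$ for $w\neq0$, where
$\hat\psi(x)=\E e^{-2\pi ix\omega}$. We have $\hat\psi(0)=1$ and
$|\hat\psi(x)|\leq(\pi k^2|x|)^{-J}$. For $|w|>k^{-2}$ and $J\geq4$ it follows
that $|f(w)-1|\leq2\sum_{\ell\geq1}(\pi\ell)^{-J}\leq2^{-J}$. \qed

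\paragraph{Proof of Lemma \ref{lem:corrupt}.}
If $\kappa\tau>1$, output a sample of $\phi_\tau$. Then $h^2\leq2\kappa$, which
suffices. Now let $\kappa\tau\leq1$. We must obtain the bound
$Ck^2L^9\kappa^2\tau+\negl$.

\emph{The procedure.} Put $\theta=\kappa/s\leq(J+1)k^2\kappa$ and
\[
  \Ic=\{y\in[-L,L]:\phi_\tau(y)\geq4\theta\},\qquad
  g=\frac{\phi_\tau-\theta\one_\Ic}{1-\theta|\Ic|}.
\]
The set $\Ic$ is an interval, possibly empty, and $\theta|\Ic|\leq1/4$. So $g$ is
a density with $g\leq2\phi_\tau$. Output each point of $\Ic$ that is congruent to
$z$ modulo $1/\omega$ with probability $\theta/\omega$. If $\Ic$ is nonempty then
$\theta\leq1/4$, and these probabilities sum to at most
$\theta|\Ic|+\theta/\omega\leq1/2$. With the remaining probability, output a
sample of $g$.

\emph{Its law.} By Lemma \ref{lem:comb}, the first branch contributes the measure
$\kappa\one_\Ic(z)\delta_z+\theta\one_\Ic(y)f(y-z)\,dy$. Its mass $a_z$ satisfies
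\[
  \bigl|a_z-\theta|\Ic|\bigr|\leq\kappa+\theta(2Jk^{-2}+2L\,2^{-J})
  \leq CJ^2\kappa .
\]
So $Q_z$ is $\kappa\one_\Ic(z)\delta_z$ plus a part with density
\[
  \phi_\tau(y)+\theta\one_\Ic(y)\bigl(f(y-z)-1\bigr)
  +\bigl(\theta|\Ic|-a_z\bigr)g(y).
\]
Compare both this density and $(1-\kappa)\phi_\tau$ with $\phi_\tau$, using
$(\sqrt x-\sqrt{x'})^2\leq(x-x')^2/x'$. We obtain
\begin{equation}\label{eq:three}
  h^2\leq\kappa\one\{z\notin\Ic\}+CJ^4\kappa^2
  +C\theta^2J^2\int_\Ic\frac{\one\{|y-z|\leq k^{-2}\}}{\phi_\tau(y)}\,dy+\negl .
\end{equation}
The term $2^{-J}$ in Lemma \ref{lem:comb} contributes only a negligible amount,
because $\theta^2/\phi_\tau\leq1$ on $\Ic$.

\emph{Averaging over $z$.} We claim that the density of $z$ is at most
$C\tau\phi_\tau$ on $[-L-1,L+1]$. Given the row vector $u$, the variable $z$ is
$N(0,b+\chi)$, where $b=1+\sigma^2$ and $\chi=|u|^2-1$. By convexity,
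$1/(b+\chi)\geq1/b-\chi/b^2$. By the Cauchy--Schwarz inequality, the density at
$y$ is therefore at most
\[
  e^{-y^2/(2b)}\,\bigl(\E|u|^{-2}\bigr)^{1/2}
  \bigl(\E e^{y^2\chi/b^2}\bigr)^{1/2}
  \leq Ce^{-y^2/(2b)}e^{Cy^4/d},
\]
where we used that $d|u|^2$ is chi-square with $d$ degrees of freedom. The claim
follows from $d\geq L^4$ and $b\leq\tau^2$.

Consequently $\Pb(z\notin\Ic)\leq C\tau\theta L+\negl$. Also
$\Pb(|y-z|\leq k^{-2})\leq Ck^{-2}\tau\phi_\tau(y)$ for $|y|\leq L$, since
$\phi_\tau$ changes by a bounded factor over such an interval. Taking
expectations in \eqref{eq:three},
\[
  \E h^2\leq C\bigl(\kappa\theta\tau L+J^4\kappa^2
  +\theta^2J^2k^{-2}\tau L\bigr)+\negl
  \leq Ck^2J^4L\,\kappa^2\tau+\negl .
\]
Since $J^4L\leq CL^9$, this is the required bound. \qed

\paragraph{Proof of Lemma \ref{lem:gauss}.}
In case (i), couple $B_{ij}/\tau$ with standard Gaussians so that the differences
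are i.i.d.\ with fourth moment tending to zero. An $m$-by-$n$ matrix with
i.i.d.\ centered entries has expected norm at most $C\sqrt n$ times the $L^4$
norm of an entry \cite{Latala}. Divide $X$ and $Y$ by $\tau\sqrt n$, and take
polar decompositions of the two factors of $X$. In both cases we obtain
\[
  X=P\Sigma Q^\top,\qquad \norm{\Sigma-tI_r}\to0,\qquad
  \|Y-tPQ^\top-G\|\to0 .
\]
Here $P$ and $Q$ are Haar $r$-frames, $G$ has i.i.d.\ $N(0,1/n)$ entries, and the
three are independent. Limits in this proof are in probability. They pass to
expectations because $\norm X$ and $\norm Y$ have bounded moments of every order.
In these units, the risk is the squared Frobenius error divided by
$(1+o(1))rt^2$. We first assume $t>\beta^{1/4}$.

\emph{The compressed resolvent.} Let
$H=\bigl(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\bigr)$, define $H_0$
in the same way from $G$, and let $F=\operatorname{diag}(P,Q)$. Fix a non-real
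$z$. By the Marchenko--Pastur law, the normalized traces of the two diagonal
blocks of $(z-H_0)^{-1}$ converge to functions $g_1,g_2$ that satisfy
\[
  zg_1=1+D,\qquad zg_2=1+\beta D,\qquad D:=g_1g_2 .
\]
Moreover, $g_1$ is the Stieltjes transform of a measure without atoms.

Given $G$, a fixed quadratic form of $F^\top(z-H_0)^{-1}F$ deviates from its mean
by a given constant with probability at most $Ce^{-cn}$, by concentration on the
sphere. A union bound over a net of size $e^{Cr}=e^{o(n)}$ shows that this matrix
is within $o(1)$ of $\operatorname{diag}(g_1,g_2)\otimes I_r$ in operator norm.
By the Woodbury identity,
\[
  \|F^\top(z-H)^{-1}F-\Gamma(z)\otimes I_r\|\to0,\qquad
  \Gamma=\frac1{1-t^2D}\begin{pmatrix}g_1&tD\\ tD&g_2\end{pmatrix}.
\]
Let $\nu$ be the $2$-by-$2$ matrix measure with Stieltjes transform $\Gamma$.
Linear combinations of the functions $(z-x)^{-1}$ are dense in $C_0(\R)$. Hence,
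for every $\varphi\in C_0(\R)$,
\begin{equation}\label{eq:nu}
  \Bigl\|F^\top\varphi(H)F-\Bigl(\int\varphi\,d\nu\Bigr)\otimes I_r\Bigr\|\to0 .
\end{equation}

\emph{The atoms of $\nu$.} We have $z^2D=(1+D)(1+\beta D)$. So $1-t^2D$ can
approach zero only as $z$ approaches $\pm y_*$, where
$y_*^2=(t^2+1)(t^2+\beta)/t^2$. It follows that $\nu_{11}$ has no atoms
elsewhere. For real $z>1+\sqrt\beta$, $D$ is the smaller root of this quadratic
equation. Thus $D(y_*)=t^{-2}$ and $D'(y_*)=-2y_*/(t^4-\beta)$. Computing the
residue, the only mass of $\nu$ in $(1+\sqrt\beta,\infty)$ is
\[
  \nu(\{y_*\})=\frac12\begin{pmatrix}c_1^2&c_1c_2\\c_1c_2&c_2^2\end{pmatrix},
  \qquad c_1^2=\frac{t^4-\beta}{t^4+\beta t^2},\quad
  c_2^2=\frac{t^4-\beta}{t^4+t^2},
\]
with $c_1,c_2>0$.

Apply \eqref{eq:nu} to a narrow bump at $y_*$. The limit has rank $r$, so at
least $r$ singular values of $Y$ tend to $y_*$. By Weyl's inequality,
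$y_{r+1}\leq1+\sqrt\beta+o(1)$. Let $\hat U,\hat V$ hold the leading $r$ left and
right singular vectors of $Y$. Then, up to $o(1)$ in operator norm,
\begin{equation}\label{eq:overlap}
  P^\top\hat U\hat U^\top P=c_1^2I,\qquad
  Q^\top\hat V\hat V^\top Q=c_2^2I,\qquad
  P^\top\hat U\hat V^\top Q=c_1c_2I .
\end{equation}
Since $\eta^*(y_*)=tc_1c_2$, the risk of $\hat X^*$ tends to
$1-c_1^2c_2^2=R^*(t)$. This is (i).

\emph{The lower bound.} Under Gaussian noise, the posterior mean is equivariant
under left and right orthogonal transformations. The matrix $Y$ is unchanged when
a pair $(\mathbf u_i,\mathbf v_i)$ is reflected, and when its kernel is
reflected. So the posterior mean is a linear combination of the matrices
$\mathbf u_i\mathbf v_i^\top$. Its squared error is therefore at least
\[
  \|X\|_F^2-\sum_i(\mathbf u_i^\top X\mathbf v_i)^2
  \geq\|X\|_F^2-\norm\Sigma^2\sum_i|P^\top\mathbf u_i|^2\,|Q^\top\mathbf v_i|^2 .
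\]
By \eqref{eq:overlap}, the terms with $i\leq r$ sum to at most
$r(c_1^2c_2^2+o(1))$. For the other terms, cover a neighborhood of
$[0,1+\sqrt\beta]$ by finitely many bumps, each of arbitrarily small integral
under $\nu_{11}$. This is possible because $\nu_{11}$ has no atoms there. By
\eqref{eq:nu}, $\max_{i>r}|P^\top\mathbf u_i|\to0$. Since
$\sum_i|Q^\top\mathbf v_i|^2\leq r$, these terms sum to $o(r)$. This proves (ii).

\emph{The case $t\leq\beta^{1/4}$.} Take $t_1>\beta^{1/4}$. By convexity,
$\|G+tPQ^\top\|\leq\max\{\norm G,\|G+t_1PQ^\top\|\}$. Letting
$t_1\downarrow\beta^{1/4}$ gives $y_1\leq1+\sqrt\beta+o(1)$. So
$\max_i\eta^*(y_i)\to0$, and (i) holds. Adding Gaussian noise cannot decrease the
Bayes risk, and $R^*(t_1)\to1$. So (ii) holds as well. \qed

\section{Conclusions}

Under random corruption, the data can determine a low-rank matrix far below the
point at which the SVD fails. Assuming lattice hardness, and for rank at least
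$n^\varepsilon$, efficient algorithms cannot in general use this information.
Trimming followed by singular value thresholding reaches the computational cutoff
up to a factor $n^{o(1)}$. For a suitable outlier law, the optimal shrinker is
asymptotically the best efficient estimator.

Three limitations remain. First, the matching dependence on the rank in Theorem
\ref{thm:comp} comes from the ensemble $\Gc(r,k)$. For plain Gaussian factors
under the corruption mode, our two bounds on $S(1)$ differ by a further factor of
about $r$. Second, the exact constant in Theorem \ref{thm:sharp} is proved for
the outlier law that we construct, and not for every outlier law. Third, the
reductions do not address fixed rank, or noiseless data of unlimited precision.

\end{document}
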